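# When Debiasing Creates Bias: Sharp Bounds for Groupwise Item Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to debias a recommender is to change it as little as possible until no item's exposure differs between user groups by more than a tolerance. We ask whether this can leave the groups further apart than it found them. With two groups it cannot: the total variation distance between their exposures never increases. With $G\ge3$ groups it can, even when the original recommender is arbitrarily close to exactly fair. We prove that an optimal debiaser keeps at least a $1/(G-1)$ fraction of the exposure common to all groups. For equally likely groups, it multiplies by at most $G-1$ the probability of guessing a user's group from one recommendation. Both factors are sharp, so debiasing can raise that probability from nearly $1/G$ to nearly $1-1/G$. We also determine the order of the worst case for $f$-divergence losses. Under cross-entropy, a total disparity of $\varepsilon$ can grow to order $\sqrt\varepsilon$ and no further.

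## Introduction

Recommenders decide which loans, jobs and news stories people see, and different demographic groups may be shown very different parts of a catalogue. Post-processing is an attractive remedy because it leaves the underlying model alone. In the formulation of Zhang et al., each item $j$ has a tolerance $C_j$. The debiaser is the recommender closest to the original among those whose exposure of each item $j$ differs between any two groups by at most $C_j$.

These constraints act on one item at a time, while a group's experience depends on the whole catalogue. Two scenarios show the difference. In the first, a lender serves two groups and shows one loan too often to one of them. The debiaser moves the excess to other loans, where it may open new gaps. In the second, a job board serves three groups. Correcting one group forces the other two to adjust, and each of those adjustments forces a further correction in the first. Every posting ends within tolerance, but many small new gaps have been opened along the way.

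Zhang et al. constrain the per-item gaps and measure success by the $\ell_1$ distance between the groups' exposures. That distance falls in their two-group experiment, and their method allows any number of groups. We ask whether it has to fall: *can optimal debiasing increase the total disparity between the very groups it protects, and by how much?*

We show that the two scenarios behave differently.

- With two groups, total disparity never increases. With $G$ groups, the common exposure shrinks by at most a factor $G-1$, and the identifiability of the group grows by at most the same factor (Theorem 1). This holds for every distribution and all tolerances, and the loss need not be convex.
- The factor $G-1$ is sharp, even for an almost exactly fair recommender and the tolerance rule used by Zhang et al. (Theorem 2).
- For $f$-divergence losses, the worst case is governed by the slope of $f$ at infinity and its shape near $1$ (Theorem 3).
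- For fixed $G\ge3$, the worst ratio of final to initial disparity is exponential in the number of items (Theorem 4).

## Fairness Methods and Related Works

Groupwise item fairness is approximate demographic parity with items as classes. Denis et al. (2021) characterize the optimal fair multiclass classifier for two groups. Xian, Yin, and Zhao (2023) treat any number of groups through a relaxed Wasserstein barycenter, and further post-processing frameworks appear in (Xian and Zhao 2024; L. Zhang et al. 2026). Alghamdi et al. (2022) project scores onto fairness constraints in an $f$-divergence. The fairness guarantees in these works control the constrained gaps. In our setting, such a guarantee bounds total disparity only by $\sum_jC_j$, which is uninformative for a large catalogue. To our knowledge, no earlier result bounds the total disparity of the optimum in terms of that of the original model.

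Other side effects of fairness constraints are known. Fairness can fail on subgroups (Kearns et al. 2018) or under composition (Dwork and Ilvento 2019). Knowing that a model is fair can help an adversary reconstruct sensitive attributes (Ferry et al. 2023). Empirical studies also report that post-processing sometimes worsens measured disparity (Putzel and Lee 2022; Narla 2026). The effect studied here needs no hidden subgroup and no sampling error. It occurs at the exact optimum, between the groups named in the constraints.

The closest mathematical work concerns transport problems. A discrete barycenter of two measures is a network flow problem (Anderes, Borgwardt, and Miller 2016), while for three measures the standard constraint matrix is not totally unimodular (Lin et al. 2020). Two-commodity flows and three-way transportation problems can encode arbitrary linear programs (Itai 1978; De Loera and Onn 2006), and we borrow the idea of repeated doubling from those reductions. These results suggest that three groups can be unstable, but they do not say how much probability mass the instability can affect. Our main contribution is the exact limit.

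## Method

### Preliminaries

There are $m$ items, and the user space $\mathcal X$ is partitioned into groups $\mathcal X_s$, $s\in S$, of positive probability. Let $G=|S|\ge2$. A recommender is a measurable map
$$\eta:\mathcal X\to\mathcal Y=\Big\{y\in[0,1]^m:\sum_jy^j=k\Big\},$$
where $\eta(\boldsymbol x)^j$ is the probability that item $j$ appears in a list of $k$ items. Theorem 1 and the upper bound in Theorem 4 hold for every $k$. Elsewhere we take $k=1$.

The original recommender is $\eta^U$. Giving output $y$ to user $\boldsymbol x$ incurs a jointly measurable loss $\Phi_{\boldsymbol x}(y)\in[0,\infty]$. We call the loss *monotone* if undoing part of a change lowers it. Formally, $\Phi_{\boldsymbol x}(y')<\Phi_{\boldsymbol x}(y)$ whenever $\Phi_{\boldsymbol x}(y)<\infty$ and $y'\in\mathcal Y\setminus\{y\}$ lies coordinatewise between $\eta^U(\boldsymbol x)$ and $y$. Squared error is monotone, as are the following two families.

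*Regret.* Here $\Phi_{\boldsymbol x}(y)=\langle v(\boldsymbol x),\eta^U(\boldsymbol x)-y\rangle$, where $\eta^U(\boldsymbol x)$ uniquely maximizes the utility $\langle v(\boldsymbol x),\cdot\rangle$ on $\mathcal Y$. Monotonicity holds because $\eta^U(\boldsymbol x)+y-y'$ is another point of $\mathcal Y$. When $v$ is the vector of class probabilities, expected regret is excess classification error.

*$f$-divergences.* Here $\Phi_{\boldsymbol x}(y)=\sum_jp^jf(y^j/p^j)$ with $p=\eta^U(\boldsymbol x)$. We assume that $f$ is convex and finite on $(0,\infty)$, zero at $1$ and positive elsewhere. As usual, $f(0)$ is defined by its limit, and a term with $p^j=0$ equals $y^jf'(\infty)$, where $f'(\infty)=\lim_{u\to\infty}f(u)/u$ and $0\cdot\infty=0$. Cross-entropy against $\eta^U$ corresponds, up to an additive constant, to $f(u)=u-1-\log u$. The divergence $\mathrm{KL}(y\|p)$ has $f'(\infty)=\infty$.

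We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $f$ and $G$.

### Groupwise Item Fairness and Total Disparity

The exposure of item $j$ in group $s$ is $q_s^j(\eta)=\mathbb E[\eta(\boldsymbol x)^j\mid\boldsymbol x\in\mathcal X_s]$. The item's *floor* and *ceiling* are $\ell_j(\eta)=\min_sq_s^j(\eta)$ and $h_j(\eta)=\max_sq_s^j(\eta)$, and their difference is its *gap*. An *optimal debiaser* $\widehat\eta$ is a solution, with finite loss, of
$$\min_\eta\ \mathbb E\,\Phi_{\boldsymbol x}(\eta(\boldsymbol x))\quad\text{s.t.}\quad h_j(\eta)-\ell_j(\eta)\le C_j\quad\forall j\in[m].\tag{1}$$
This is the program of Zhang et al. with an unrestricted model class. On an empirical distribution it is their pseudo-label program.

We measure the whole catalogue by
$$L(\eta)=\sum_j\ell_j(\eta),\qquad H(\eta)=\sum_jh_j(\eta),\qquad D(\eta)=H(\eta)-L(\eta).$$
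We call $L$ the *common exposure* and $D$ the *total disparity*. For two groups, $D$ is the $\ell_1$ distance between their exposures.

For $k=1$, $L$ and $H$ are the Doeblin and max-Doeblin coefficients of the channel from group to item (Makur and Singh 2023), and $\log H$ is its maximal leakage (Issa, Wagner, and Kamath 2020). They satisfy $L\le1\le H$, and every pair of groups has total variation distance $\mathrm{TV}(q_s,q_{s'})\le1-L$. If the groups are equally likely, $H/G$ is the best probability of guessing the group from one recommended item.

### Disparity amplification analysis

We now state the results, whose proofs are in the Appendix. From here on, $q,\ell,h$ without an argument refer to $\eta^U$, and $\widehat q,\widehat\ell,\widehat h$ refer to $\widehat\eta$.

**Theorem 1** *For every monotone loss and all tolerances, every optimal debiaser satisfies*
$$\sum_j(\ell_j-\widehat\ell_j)_+\le(G-1)\sum_j(\widehat\ell_j-\ell_j)_+,\tag{2}$$
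$$\sum_j(\widehat h_j-h_j)_+\le(G-1)\sum_j(h_j-\widehat h_j)_+.\tag{3}$$
*Consequently,*
$$L(\widehat\eta)\ge\frac{L(\eta^U)}{G-1},\qquad H(\widehat\eta)\le(G-1)\,H(\eta^U).\tag{4}$$
*In particular, $D(\widehat\eta)\le D(\eta^U)$ when there are two groups.*

One might expect (4) to be loose when $\eta^U$ is almost fair, since there is then little to repair. The next theorem shows that it is sharp in that case.

**Theorem 2** *Let $G\ge3$ and $\varepsilon>0$. Consider either regret or an $f$-divergence with $f'(\infty)=\infty$. There is an instance of (1) on a finite data set, with groups of equal size, in which $D(\eta^U)\le\varepsilon$ and every $C_j$ is half the largest gap of $\eta^U$. In this instance an optimal debiaser exists, and every optimal debiaser satisfies*
$$L(\widehat\eta)\le\frac1{G-1}+\varepsilon,\qquad H(\widehat\eta)\ge G-1-\varepsilon,$$
$$\mathrm{TV}(\widehat q_s,\widehat q_{s'})\ge\frac{G-2}{G-1}-\varepsilon\quad\text{for all }s\ne s'.$$

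By Theorem 1, none of the three constants can be improved. With ten groups, debiasing can raise the chance of identifying a user's group from about 10% to about 90%.

The utilities in the regret instance are probability vectors, so the theorem also applies to the optimal fair classifier of Xian, Yin, and Zhao (2023). That instance differs from an exactly fair data set in only eight users, however small $\varepsilon$ is.

For the remaining divergences, let $W_f(\varepsilon)$ be the supremum of $D(\widehat\eta)$ over instances with $G$ equally likely groups and $D(\eta^U)\le\varepsilon$. Put $\psi(t)=f(1-t)+f(1+t)$.

**Theorem 3** *If $G\ge3$ and $f'(\infty)<\infty$, then $W_f(\varepsilon)\asymp\psi^{-1}(\varepsilon)$ as $\varepsilon\to0$.*

For cross-entropy, $\psi(t)=-\log(1-t^2)$, so $W_f(\varepsilon)\asymp\sqrt\varepsilon$. Together, Theorems 2 and 3 show that $W_f(\varepsilon)=O(\varepsilon)$ if and only if $f'(\infty)<\infty$ and $f$ is not differentiable at $1$. Every smooth divergence therefore allows an unbounded ratio of final to initial disparity. The size of the catalogue limits this ratio, but only weakly.

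**Theorem 4** *For every monotone loss, $D(\widehat\eta)\le mG^{m/2+2}D(\eta^U)$. Conversely, fix $G\ge3$ and a loss as in Theorem 2. For infinitely many $m$, there are instances with item-dependent tolerances and $D(\eta^U)>0$ in which $D(\widehat\eta)\gtrsim(G-1)^{m/G}D(\eta^U)$.*

### Practical Algorithm: Capping the tolerances

Algorithm 1 of Zhang et al. solves (1) on a sample and then fits a network $\eta$ to the resulting pseudo-labels $\widehat y_i$. Suppose the fit uses cross-entropy and the softmax layer has one bias vector per group. The gradient with respect to the bias of group $s$ is
$$\frac1n\sum_{\boldsymbol x_i\in\mathcal X_s}\big(\eta(\boldsymbol x_i)-\widehat y_i\big).$$
As this gradient tends to zero, the network's sample exposures converge to those of the pseudo-labels, whatever the rest of the architecture. On the training sample, the network thus inherits both the guarantee of Theorem 1 and the failure in Theorem 2.

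A simple safeguard is to replace each $C_j$ by $\min\{C_j,h_j-\ell_j\}$, which prevents any gap from growing. To bound its cost, consider
$$\eta^{\rm mix}(\boldsymbol x)=\frac{\eta^U(\boldsymbol x)+h-q_s}{H(\eta^U)},\qquad\boldsymbol x\in\mathcal X_s.\tag{5}$$
This recommender gives every group the exposure $h/H(\eta^U)$, so it is feasible for all tolerances. It also dominates $\eta^U/H(\eta^U)$ coordinatewise. Hence the capped program has value at most $H(\eta^U)-1\le D(\eta^U)$, both for excess cross-entropy and for regret with utilities in $[0,1]$. In the regret instance of Theorem 2, the uncapped program therefore creates a constant disparity to save at most $\varepsilon$ in utility.

## Experiments

We illustrate the mechanism on an example that can be solved by hand. All figures come from closed forms.

There are three groups of 26 users, and the tolerance is one user per item. Each user has a favourite item and is eligible only for the items on one *shelf*. The loss is the probability of not receiving the favourite, and ineligible items have infinite loss.

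In Table 1, $F$ has eight items, $X_0$ has four, each $Z_s$ has at least eight, and every other column is a single item. Favourites are spread evenly within a column. The shelves are as follows, with each unlisted column forming a shelf by itself.

- Group 0: $Y_{0,1}\cup Y_{0,2}\cup X_1$ and $Y_{1,1}\cup Y_{1,2}\cup Z_0$.
- Group 1: $X_0\cup Y_{0,1}$, $X_1\cup Y_{1,1}$ and $Y_{0,2}\cup Y_{1,2}\cup Z_1$.
- Group 2: $X_0\cup Y_{0,2}$, $X_1\cup Y_{1,2}$ and $Y_{0,1}\cup Y_{1,1}\cup Z_2$.

| | $F$ | $X_0$ | $Y_{0,1}$ | $Y_{0,2}$ | $X_1$ | $Y_{1,1}$ | $Y_{1,2}$ | $Z_0$ | $Z_1$ | $Z_2$ |
|---|---|---|---|---|---|---|---|---|---|---|
| Before, group 0 | 0 | 8 | 4 | 4 | 0 | 5 | 5 | 0 | 0 | 0 |
| Before, groups 1 and 2 | 8 | 0 | 4 | 4 | 0 | 5 | 5 | 0 | 0 | 0 |
| After, group 0 | 0 | 8 | 1 | 1 | 6 | 1 | 1 | 8 | 0 | 0 |
| After, group 1 | 8 | 4 | 0 | 1 | 5 | 0 | 1 | 0 | 7 | 0 |
| After, group 2 | 8 | 4 | 1 | 0 | 5 | 1 | 0 | 0 | 0 | 7 |

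Table 1: Numbers of users shown each set of items.

Only $X_0$ violates the tolerance at first. Groups 1 and 2 must each move four users to it, and they take these users from different items. Group 0 must follow on both items, which sends six of its users to $X_1$. The same thing then happens again at a larger scale. Both (2) and (3) hold with equality, as $18=2\cdot9$ and $28=2\cdot14$.

With $T$ stages in place of two, each group has $n_s=2^{T+1}+6T+6$ users. Lemma 3 in the Appendix, with $\mu=0$, shows that every move is forced. The total disparity rises from $16/n_s$ to $(3\cdot2^T+7T+13)/n_s$.

| $T$ | $n_s$ | $D$ before | $D$ after | $H/3$ before | $H/3$ after |
|---|---|---|---|---|---|
| 2 | 26 | 0.615 | 1.500 | 0.436 | 0.615 |
| 5 | 100 | 0.160 | 1.440 | 0.360 | 0.633 |
| 10 | 2114 | 0.008 | 1.492 | 0.335 | 0.664 |

Table 2: Total disparity and the probability of guessing the group, before and after optimal debiasing.

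## Conclusion

Optimal debiasing under per-item tolerances never increases the total disparity between two groups. With more groups it can create a large disparity from a negligible one, and the factor $G-1$ is the exact limit. Total disparity should therefore be checked or constrained whenever there are more than two groups. Several questions remain open.

- **Typical instances.** Our lower bounds are worst-case constructions. We do not know how often long chains of forced moves arise in real data.
- **Squared error.** Theorem 1 and the upper bound of Theorem 4 apply to this loss, but we have not determined its worst case for $G\ge3$.
- **Group-blind debiasers.** Our proof adjusts each group separately. The sharp factor may differ when the group is not observed.

## References

Alghamdi, W.; Hsu, H.; Jeong, H.; Wang, H.; Michalak, P. W.; Asoodeh, S.; and Calmon, F. P. 2022. Beyond Adult and COMPAS: Fairness in multi-class prediction. arXiv:2206.07801.

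Anderes, E.; Borgwardt, S.; and Miller, J. 2016. Discrete Wasserstein barycenters: Optimal transport for discrete data. *Mathematical Methods of Operations Research*, 84.

De Loera, J. A.; and Onn, S. 2006. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17(3).

Denis, C.; Elie, R.; Hebiri, M.; and Hu, F. 2021. Fairness guarantee in multi-class classification. arXiv:2109.13642.

Dwork, C.; and Ilvento, C. 2019. Fairness under composition. In *Innovations in Theoretical Computer Science*.

Ferry, J.; Aïvodji, U.; Gambs, S.; Huguet, M.-J.; and Siala, M. 2023. Exploiting fairness to enhance sensitive attributes reconstruction. In *IEEE Conference on Secure and Trustworthy Machine Learning*.

Issa, I.; Wagner, A. B.; and Kamath, S. 2020. An operational approach to information leakage. *IEEE Transactions on Information Theory*, 66(3).

Itai, A. 1978. Two-commodity flow. *Journal of the ACM*, 25(4).

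Kearns, M.; Neel, S.; Roth, A.; and Wu, Z. S. 2018. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. In *International Conference on Machine Learning*.

Lin, T.; Ho, N.; Chen, X.; Cuturi, M.; and Jordan, M. I. 2020. Fixed-support Wasserstein barycenters: Computational hardness and fast algorithm. arXiv:2002.04783.

Makur, A.; and Singh, J. 2023. Doeblin coefficients and related measures. arXiv:2309.08475.

Narla, N. R. R. 2026. When post-processing fairness constraints help and when they harm: Evidence from eight cross-domain evaluations. arXiv:2609.26955.

Putzel, P.; and Lee, S. 2022. Blackbox post-processing for multiclass fairness. arXiv:2201.04461.

Xian, R.; Yin, L.; and Zhao, H. 2023. Fair and optimal classification via post-processing. In *International Conference on Machine Learning*. arXiv:2211.01528.

Xian, R.; and Zhao, H. 2024. A unified post-processing framework for group fairness in classification. arXiv:2405.04025.

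Zhang, L.; Li, Y.; Feng, X.; Zhang, J.; Yu, F.; and Chen, C. 2026. Demystifying the optimal fair classifier in multi-class classification. arXiv:2606.00656.

Zhang, Y.; Adler, Y.; Dalirrooyfard, M.; Datta, T.; Volchenko, V.; Dickerson, J. P.; and Nevmyvaka, Y. Model-based debiasing for groupwise item fairness. (Cited as Zhang et al.)

## Appendix

We first prove a lemma about flows, from which Theorem 1 follows. We then give one construction that supplies all the lower bounds. Throughout, $r=G-1$, and $u(K)$ denotes the sum of a vector $u$ over a set $K$.

For a weighting $\rho$ of the edges of a finite directed graph, let $\partial\rho$ be the vector of net inflows at the nodes. Call a family of vectors *sign-compatible* if no two of them have strictly opposite signs in any coordinate.

**Lemma 1** *Let $\sigma,g_1,\dots,g_d$ be sign-compatible vectors on the nodes, where each $g_i$ is nonzero with entries in $\{0,\pm1\}$. Suppose that*
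$$Q=\Big\{(\rho,z)\ge0:\ \partial\rho=\sigma+\sum_iz_ig_i\Big\}$$
*is bounded. Then the following hold at every point of $Q$.*

*(a) $\sum_iz_i\le\frac12\|\partial\rho\|_1$.*

*(b) If each $g_i$ has at most one nonzero entry in each weakly connected component of the graph, then $\max_iz_i\le\|\sigma\|_1\prod_i\|g_i\|_2$.*

**Proof.** By sign-compatibility, $\|\partial\rho\|_1=\|\sigma\|_1+\sum_iz_i\|g_i\|_1$ on $Q$. Both claims are therefore systems of affine inequalities, and it suffices to prove them at a vertex $(\rho,z)$.

Let $I=\{i:z_i>0\}$, which we may assume is nonempty. Let $K$ range over the components of the undirected graph formed by the edges with $\rho>0$, including isolated nodes. Define the matrix $B_{K,i}=g_i(K)$ for $i\in I$.

We claim that the columns of $B$ are independent. If $B\xi=0$, then $\sum_{i\in I}\xi_ig_i$ sums to zero on every component. Routing along spanning trees writes it as $\partial\zeta$ for a signed weighting $\zeta$ supported where $\rho>0$. Then $(\rho,z)\pm t(\zeta,\xi)\in Q$ for small $t$. Since $(\rho,z)$ is a vertex, $\xi=0$.

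Thus $B$ has a nonsingular $|I|\times|I|$ submatrix $B'$. A nonzero term of $\det B'$ gives *distinct* components $K_i$, $i\in I$, with $g_i(K_i)\ne0$. By sign-compatibility, $K_i$ contains a node where $|\partial\rho|\ge z_i$. As $\partial\rho$ sums to zero on $K_i$, its $\ell_1$ norm on $K_i$ is at least $2z_i$. Summing over $i$ proves (a).

For (b), the entries of $B'z_I$ are the numbers $-\sigma(K)$ for the selected components, so $\|B'z_I\|_1\le\|\sigma\|_1$. Column $i$ of $B'$ has Euclidean norm at most $\|g_i\|_2$, and $|\det B'|\ge1$ by integrality. Since each $\|g_i\|_2\ge1$, Cramer's rule and Hadamard's inequality bound every entry of $(B')^{-1}$ in absolute value by $\prod_i\|g_i\|_2$. ∎

**Proof of Theorem 1.**

*Step 1: the debiaser as a flow.* Let $\delta(\boldsymbol x)=\widehat\eta(\boldsymbol x)-\eta^U(\boldsymbol x)$, whose coordinates sum to zero. With $0/0=0$, define
$$\pi_{\boldsymbol x}(j,j')=\frac{(\delta(\boldsymbol x)^j)_-\,(\delta(\boldsymbol x)^{j'})_+}{\|\delta(\boldsymbol x)_+\|_1},\qquad\pi_s(j,j')=\mathbb E[\pi_{\boldsymbol x}(j,j')\mid\boldsymbol x\in\mathcal X_s].$$
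Form the graph on $S\times[m]$ with an edge $(s,j)\to(s,j')$ whenever $\pi_s(j,j')>0$. Then $\partial\pi=\widehat q-q$.

For a nonzero edge weighting $\rho$ with $0\le\rho\le\pi$, set
$$\eta_\rho(\boldsymbol x)=\widehat\eta(\boldsymbol x)-\sum_{j,j'}\frac{\rho_s(j,j')}{\pi_s(j,j')}\,\pi_{\boldsymbol x}(j,j')\,(e_{j'}-e_j),\qquad\boldsymbol x\in\mathcal X_s.$$
This vector has coordinate sum $k$ and lies coordinatewise between $\eta^U(\boldsymbol x)$ and $\widehat\eta(\boldsymbol x)$. It differs from $\widehat\eta(\boldsymbol x)$ with positive probability. By monotonicity, $\eta_\rho$ has strictly smaller expected loss than $\widehat\eta$, so it is infeasible. Its exposures are $\widehat q-\partial\rho$. Hence
$$\text{some item has a larger gap under }\widehat q-\partial\rho\text{ than under }\widehat q.\tag{6}$$

*Step 2: splitting the change.* Let $\bar q_s^j$ be the point of $[\widehat\ell_j,\widehat h_j]$ nearest to $q_s^j$, and put
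$$c_j=(\widehat\ell_j-h_j)_+-(\ell_j-\widehat h_j)_+,\qquad\sigma_s^j=\bar q_s^j-q_s^j-c_j,\qquad\varphi_s^j=\widehat q_s^j-\bar q_s^j.$$
Then $\widehat q_s^j-q_s^j=\sigma_s^j+c_j+\varphi_s^j$. The term $c_j$ is a shift shared by all groups, and $\varphi_s^j$ is a move inside the final interval.

No two of these three terms have opposite signs. If $c_j>0$, then $\bar q_s^j=\widehat\ell_j$, so $\sigma_s^j=h_j-q_s^j\ge0$ and $\varphi_s^j\ge0$. The case $c_j<0$ is symmetric. If $c_j=0$, the claim holds because $\bar q_s^j$ lies between $q_s^j$ and $\widehat q_s^j$. The same cases give
$$(\sigma_s^j)_+=\big(\min\{\widehat\ell_j,h_j\}-q_s^j\big)_+,\qquad(\sigma_s^j)_-=\big(q_s^j-\max\{\widehat h_j,\ell_j\}\big)_+.\tag{7}$$

*Step 3: applying Lemma 1.* We use two kinds of vectors $g_i$.

- For each $c_j\ne0$, take $\operatorname{sign}(c_j)$ times the indicator of $S\times\{j\}$, with coefficient $z_i^*=|c_j|$.
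- For each $\varphi_s^j\ne0$, take $\operatorname{sign}(\varphi_s^j)$ times the indicator of $(s,j)$, with coefficient $z_i^*=|\varphi_s^j|$.

Together with $\sigma$, these vectors are sign-compatible, and $(\pi,z^*)\in Q$.

Suppose $Q$ were unbounded. Then some nonzero $(\rho,z)\ge0$ would satisfy $\partial\rho=\sum_iz_ig_i$, and sign-compatibility forces $\rho\ne0$. Scale it so that $\rho\le\pi$ and $z\le z^*$. Subtracting the terms of the second kind from $\widehat q$ moves each $\widehat q_s^j$ toward $\bar q_s^j$, so it stays in $[\widehat\ell_j,\widehat h_j]$. Subtracting the terms of the first kind then shifts all groups equally. No gap increases, which contradicts (6).

So Lemma 1(a) applies. Because $\widehat q-q$ sums to zero, half its $\ell_1$ norm is the norm of its positive part. Therefore
$$\|c\|_1+\|\varphi\|_1\le\tfrac12\big(\|\sigma\|_1+G\|c\|_1+\|\varphi\|_1\big)=\|\sigma_+\|_1+G\|c_+\|_1+\|\varphi_+\|_1,\tag{8}$$
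which rearranges to
$$\|c_-\|_1+\|\varphi_-\|_1\le\|\sigma_+\|_1+r\|c_+\|_1.\tag{9}$$

*Step 4: floors and ceilings.* Suppose $\widehat\ell_j<\ell_j$, and choose $s$ with $\widehat q_s^j=\widehat\ell_j$. Then $\bar q_s^j=\min\{q_s^j,\widehat h_j\}\ge\ell_j-(c_j)_-$, so
$$\ell_j-\widehat\ell_j\le(c_j)_-+(\varphi_s^j)_-.$$
Thus the left side of (2) is at most the left side of (9).

By (7), $(\sigma_s^j)_+$ vanishes for a group attaining $h_j$. For each of the other $r$ groups it is at most $(\min\{\widehat\ell_j,h_j\}-\ell_j)_+$. Adding $(c_j)_+$ to this last quantity gives $(\widehat\ell_j-\ell_j)_+$. Thus the right side of (9) is at most the right side of (2), which proves (2). Exchanging positive with negative parts, and floors with ceilings, proves (3).

Finally, let $\lambda=\sum_j(\ell_j-\widehat\ell_j)_+\le L(\eta^U)$ and $\lambda'=\sum_j(h_j-\widehat h_j)_+\le H(\eta^U)$. By (2) and (3),
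$$L(\widehat\eta)\ge L(\eta^U)-(1-1/r)\lambda\ge L(\eta^U)/r,$$
$$H(\widehat\eta)\le H(\eta^U)+(r-1)\lambda'\le rH(\eta^U).\qquad∎$$

**The construction.** Let $r\ge2$, and let the groups $0,1,\dots,r$ be equally likely. The parameters are an integer $T\ge2$, a common tolerance $C>0$, and a number $\beta\ge0$. Define
$$a_0=4C,\qquad a_{t+1}=ra_t-(r+1)C,\qquad A=\sum_{t<T}a_t.$$
Since $a_{t+1}-3C\ge r(a_t-3C)$, induction gives the first relation below. Summing the recursion gives the second:
$$Cr^t\le a_t\le4Cr^t,\qquad(r-1)(A-TC)=a_T+(2T-4)C\le2a_T.\tag{10}$$

The items are divided into *bundles*. A baseline vector $b$ is spread evenly within each bundle.

| Bundle | Items in each | Baseline mass of each |
|---|---|---|
| $X_0$ | 4 | $\beta a_0$ |
| $X_t$, $1\le t<T$ | 1 | $\beta a_t$ |
| $Y_{t,s}$, $0\le t<T$, $1\le s\le r$ | 1 | $(1+\beta)a_t$ |
| $Z_s$, $0\le s\le r$ | $8r^T$ | $\beta a_T$ |
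| $F$ | 8 | $1-M$ |

Here $M=8C+rA+G\beta(A+a_T)$, and we require $M\le1$. We also write $X_T=Z_0$. The baseline has total mass $1-8C$, and the original exposures are
$$q_0=b+2C\,\mathbf 1_{X_0},\qquad q_s=b+C\,\mathbf 1_F\quad(s\ge1).$$
So $D(\eta^U)=16C$, and $C$ is half the largest gap.

Each group partitions the items into shelves.

- Group 0 has the shelves $Y_{t,1}\cup\dots\cup Y_{t,r}\cup X_{t+1}$ for $0\le t<T$.
- Group $s\ge1$ has the shelves $X_t\cup Y_{t,s}$ for $0\le t<T$, and one shelf consisting of $Z_s$ and all $Y_{t,s'}$ with $s'\ne s$.
- In each group, every remaining bundle is a shelf by itself. In particular, $Z_s$ is a shelf of every group other than $s$.

For divergence losses, each shelf $K$ of group $s$ with $q_s(K)>0$ is one type of user. This type has conditional probability $q_s(K)$, and its $\eta^U$ is $q_s$ restricted to $K$ and normalized.

For regret, group $s$ has one type for each item $j$, with conditional probability $q_s^j$ and $\eta^U=e_j$. This type belongs to the shelf containing $j$. Its utilities sum to one and are proportional to $1$ on $j$, to $1-\gamma$ on the rest of the shelf, and to $0$ elsewhere, where $0<\gamma<1$.

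For a recommender $\eta$, let $\mu(\eta)$ be the maximum over groups of the conditional expected mass that $\eta$ places outside the user's shelf.

**Lemma 2** *There is a feasible $\eta^\circ$ with $\mu(\eta^\circ)=0$. Its regret is at most $\gamma$. Its divergence loss is finite if $\beta>0$, and at most $\psi(2/\beta)$ if $\beta>2$.*

**Proof.** Make the following changes to the exposures, evenly within each bundle.

- For each $t<T$, group 0 removes $a_t-C$ from every $Y_{t,s}$ and adds the total, $a_{t+1}+C$, to $X_{t+1}$.
- For each $t<T$, group $s\ge1$ moves $a_t$ from $Y_{t,s}$ to $X_t$. It also moves $a_t-C$ from every $Y_{t,s'}$ with $s'\ne s$ to $Z_s$.

All exposures remain nonnegative, and every shelf keeps its mass. The new exposures are therefore realized by giving each user the new exposure vector of their group, restricted to their shelf and normalized.

Every item outside the bundles $Z_s$ now has gap exactly $C$. By (10), each $Z_s$ gains at most $2a_T\le8Cr^T$, and only in group $s$. Its items therefore have gap at most $C$, and $\eta^\circ$ is feasible.

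The regret bound holds because every user stays on their shelf. In the divergence version with $\beta>0$, each positive probability is multiplied by a factor in $[1-\frac1{1+\beta},\,1+\frac2\beta]$, which gives the remaining claims. ∎

**Lemma 3** *Let $\eta$ be feasible, and put $\Delta_s=q_s(\eta)-q_s$, $\mu=\mu(\eta)$ and $\theta=1-4\mu/C$. Then for $s\ge1$ and $0\le t<T$,*
$$\Delta_s(X_t)\ge\theta a_t,\qquad\Delta_0(X_{t+1})\ge\theta a_{t+1}+C,\qquad\Delta_s(Z_s)\ge(r-1)(\theta A-TC).$$
*Moreover, $\Delta_{s'}(Z_s)\le\mu$ for any two distinct groups $s,s'$.*

**Proof.** A shelf $K$ of group $s$ receives at most $\mu$ from users of other shelves and loses at most $\mu$ from its own. So $|\Delta_s(K)|\le\mu$, which gives the last claim.

Put $u_0=4C+\Delta_0(X_0)\ge a_0-\mu$, and $u_t=\Delta_0(X_t)-C$ for $1\le t\le T$. Fix $t<T$ and $s\ge1$. The fairness constraints on $X_t$ give $\Delta_s(X_t)\ge u_t$. The shelf $X_t\cup Y_{t,s}$ then gives $\Delta_s(Y_{t,s})\le\mu-u_t$. By the fairness constraint on $Y_{t,s}$,
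$$\Delta_{s'}(Y_{t,s})\le-(u_t-C-\mu)\quad\text{for every group }s'.\tag{11}$$
Summing (11) over the shelf of group 0 that contains $X_{t+1}$ gives $\Delta_0(X_{t+1})\ge r(u_t-C-\mu)-\mu$. That is,
$$u_{t+1}\ge ru_t-(r+1)(C+\mu).$$
Let $w_t=a_t-u_t+3\mu$. Then $w_0\le4\mu$, and $w_{t+1}\le rw_t$ because $r+4\le3r$. Using (10),
$$u_t\ge a_t-4\mu r^t+3\mu\ge\theta a_t+3\mu\qquad(0\le t\le T).$$
This proves the first two claims. Summing (11) over the shelf of group $s$ that contains $Z_s$ gives
$$\Delta_s(Z_s)\ge(r-1)\sum_{t<T}(u_t-C-\mu)-\mu\ge(r-1)(\theta A-TC).\qquad∎$$

In each of these instances an optimal debiaser exists once the loss of $\eta^\circ$ is finite. Indeed, the feasible set is compact and the loss is lower semicontinuous.

**Proof of Theorem 2.** Take $\beta=1/T$ for a divergence and $\beta=0$ for regret. The ratio $M/C$ is a rational number independent of $C$, so we may choose a rational $C$ with $M=1$. All type probabilities are then rational, and repeating users gives a data set with groups of equal size.

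Let $T\to\infty$. Since $Cr^{T-1}\le A\le1$, we have $TC\to0$, and in particular $D(\eta^U)\to0$. From (10) and $M=1$,
$$A\to\frac1r,\qquad a_T\to\frac{r-1}r.$$

If $f'(\infty)=\infty$, finite loss forces $\mu(\widehat\eta)=0$. For regret, take $\gamma=C/(GmT)$. Each unit of mass placed off the shelf costs at least $1/m$, so Lemma 2 gives $\mu(\widehat\eta)/(Gm)\le\gamma$. In both cases $\mu(\widehat\eta)\le C/T$, and so $\theta\to1$. Lemma 3 now yields, for all groups $s\ne s'$,
$$\widehat q_s(Z_s)\ge\frac{r-1}r-o(1),\qquad\widehat q_{s'}(Z_s)=o(1),\qquad\sum_{t<T}\widehat q_1(X_t)\ge\frac1r-o(1).$$
The first two estimates give the total variation bound. The bound on $L$ follows from $L\le1-\mathrm{TV}$. Since the bundles are disjoint,
$$H(\widehat\eta)\ge(r+1)\frac{r-1}r+\frac1r-o(1)=r-o(1).\qquad∎$$

In the regret instance every $q_s^j$ is an integer multiple of $C$, so $1/C$ users per group suffice. Exactly eight users of group 0 favour an item of $X_0$. Replacing them by one user for each item of $F$ makes the data set exactly fair, as claimed after Theorem 2.

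**Proof of Theorem 3.** The function $\psi$ is convex and strictly increasing, with $\psi(0)=0$. Hence $\psi^{-1}$ is concave near zero. For small $\varepsilon$ it follows that $\psi^{-1}(\varepsilon)\gtrsim\varepsilon$, and that scaling $\varepsilon$ by a constant changes $\psi^{-1}(\varepsilon)$ by at most a constant factor.

*Upper bound.* Let $\kappa=1-1/H(\eta^U)\le\varepsilon$. The feasible recommender (5) equals $(1-\kappa)\eta^U$ plus a nonnegative vector of mass $\kappa$. All slopes of $f$ are at most $f'(\infty)$, so its loss is at most
$$f(1-\kappa)+f'(\infty)\kappa\lesssim\varepsilon.$$
The same bound therefore holds for $\widehat\eta$.

We use the standard Pinsker-type inequality $\Phi_{\boldsymbol x}(y)\ge\psi(t)$, where $p=\eta^U(\boldsymbol x)$ and $t=\mathrm{TV}(p,y)$. To check it, note that $P(a,a')=af(a'/a)$ is subadditive and vanishes when $a=a'$. For $J=\{j:y^j>p^j\}$,
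$$\sum_{j\in J}P(p^j,y^j)=\sum_{j\in J}P(p^j,y^j)+P\big(1-p(J),1-p(J)\big)\ge P(1,1+t)=f(1+t).$$
In the same way, the other coordinates contribute at least $f(1-t)$.

Jensen's inequality now gives $\mathbb E\,\mathrm{TV}(\eta^U,\widehat\eta)\lesssim\psi^{-1}(\varepsilon)$. Hence
$$D(\widehat\eta)\le D(\eta^U)+\sum_s\|\widehat q_s-q_s\|_1\le\varepsilon+2G\,\mathbb E\,\mathrm{TV}(\eta^U,\widehat\eta)\lesssim\psi^{-1}(\varepsilon).$$

*Lower bound.* Put $C=\varepsilon/16$, and define $\tau$ by $\psi(\tau)=f'(\infty)C/(8G)$. For small $\varepsilon$ we have $\tau<1$ and $\tau\asymp\psi^{-1}(\varepsilon)$. Let $\beta=2/\tau$, and let $T$ be the largest integer with $Cr^T\le\tau/(48G)$.

If $T<2$, then $\tau\lesssim\varepsilon$. In this case it suffices that $W_f(\varepsilon)\ge\varepsilon$, which follows by taking all tolerances equal to one. Otherwise, (10) gives
$$M\le8C+12G\beta Cr^T\le8C+\tfrac12\le1,$$
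so the construction is valid.

The loss of $\widehat\eta$ is at least $f'(\infty)\mu(\widehat\eta)/G$, and by Lemma 2 it is at most $\psi(\tau)$. Thus $\mu(\widehat\eta)\le C/8$ and $\theta\ge1/2$. By Lemma 3 and the choice of $T$,
$$D(\widehat\eta)\ge\Delta_0(Z_0)-\Delta_1(Z_0)\ge\frac{a_T}2\ge\frac{Cr^T}2\ge\frac\tau{96Gr}.\qquad∎$$

**Proof of Theorem 4.** We use the notation from the proof of Theorem 1. No edge joins different groups, so Lemma 1(b) applies. At most $m$ of the vectors $g_i$ have norm $\sqrt G$, and the rest have norm one. Hence $\|c\|_1\le mG^{m/2}\|\sigma\|_1$.

By (7), $|\sigma_s^j|\le h_j-\ell_j$, so $\|\sigma\|_1\le GD(\eta^U)$. By (8), $\|\varphi\|_1\le\|\sigma\|_1+(G-2)\|c\|_1$. Projection onto an interval does not increase distances, so the gaps of $\bar q$ are at most those of $q$. Combining these bounds,
$$D(\widehat\eta)\le D(\eta^U)+\|\varphi\|_1\le\big(1+G+G(G-2)mG^{m/2}\big)D(\eta^U)\le mG^{m/2+2}D(\eta^U).$$

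For the converse, take the instance of Theorem 2 and replace each $Z_s$ by a single item with tolerance one. Lemma 2 still holds, and Lemma 3 never used the constraints on $Z_s$. So $D(\widehat\eta)$ stays bounded away from zero as $T\to\infty$, while $0<D(\eta^U)=16C\le16r^{1-T}$. The number of items is now $m=GT+G+11$, which gives the claimed ratio. ∎
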